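# The Until Hierarchy of Hybrid Branching-Time Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber extended CTL-like logics over trees by a single state variable and asked whether HB(X,F), the logic with only next and future, is strictly weaker than hybrid CTL. We show that it is, and that infinitely many levels lie in between.

For every k ≥ 1 we give a CTL formula with k nested existential untils that no one-variable formula over X, F, U, F^∞ and Y expresses with fewer, however deeply it nests universal untils. This holds over the labellings of any single tree with uncountably many paths, even if the tree carries built-in propositions. On trees of bounded Strahler number, until can be eliminated. For regular trees, these two results form a dichotomy.

We also show that the 32 logics covered by Weber's complexity theorem have exactly five different expressive powers.

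## 1 Introduction

A state variable lets a temporal formula name a node and recognise it later. One such variable can replace several modalities. Over words, one-variable hybrid logic with future and past modalities has the power of first-order logic [13], so until adds nothing to it. Over trees, Weber [16] showed that one variable, next and future suffice to define "previous" and "since" of closed formulas. He obtained the same complexity of satisfiability, 2EXPTIME-completeness, for all 32 logics HB(X,F,C) with C ⊆ {U,Y,F^∞,P,S}.

Complexity therefore does not tell these logics apart. The first open problem in [16] is whether HB(X,F) is a strict fragment of HB(X,U), the hybrid version of CTL. We know of no earlier answer.

Without variables and past, Laroussinie [8] proved that existential until cannot be expressed by the other operators of CTL. Laroussinie and Schnoebelen [9] compared the variable-free logics with past. In linear time, nesting of until is known to give strict hierarchies [4, 14]. For hybrid logics, Kara, Weber, Lange and Schwentick [6] showed that hybrid CTL cannot express fairness, and Kernberger and Lange [7] studied the logics from hybrid CTL upwards. None of these results separates HB(X,F) from HB(X,U).

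Our main result is that the nesting depth of existential until gives an infinite hierarchy in HB(X,F,U,F^∞,Y). Every level is separated from the next by a CTL formula. The result holds on every fixed tree with uncountably many paths, and no finite set of built-in propositions, such as directions, helps.

The restrictions in this result are needed. Until becomes definable with a second variable, or with the past modality P in the scope of the binder. It can also be eliminated on trees of bounded Strahler number. Consequently, on the unwinding of a finite graph, until is redundant if there are countably many paths, and the hierarchy is infinite otherwise. Finally, we determine all inclusions between the 32 logics.

Section 2 fixes notation and states a variable-free normal form. Section 3 contains the hierarchy and the dichotomy, and Section 4 the classification. The translations used in these sections are constructed in Section 5. Section 6 lists open problems.

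## 2 Preliminaries

A *tree* is a nonempty prefix-closed set $T\subseteq\mathbb N^*$ in which every node has a finite, positive number of children and is labelled by a set of propositions. We say that $v$ is *below* $u$, written $u\le v$, if $u$ is a prefix of $v$. In particular, $u$ is below itself. The subtree at $u$ is $T_u$. Paths run downwards and are infinite unless called finite. A tree is *regular* if it has finitely many distinct subtrees.

A *frame* is a tree over a finite, possibly empty, set of *built-in* propositions. A *labelling* of a frame assigns the other propositions arbitrarily.

We use three classical facts. A *past formula* is built from letter tests by Boolean connectives, "previous" and "since".

- **(R)** Every satisfiable MSO sentence about labelled full binary trees has a regular model [11].
- **(K)** On nonempty finite words, every first-order sentence is equivalent to a past formula evaluated at the last position [5].
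- **(N)** On ω-words, every first-order sentence is equivalent to a Boolean combination of statements "β holds infinitely often", where β is a past formula [10, 15].

### 2.1 Hybrid Branching-Time Logics

Formulas of HB(C) are built from propositions, $x$ and $root$ by Boolean connectives, ${\downarrow}x$, $@_x$, $@_{root}$ and the modalities in C. The modality X provides $EX$, F provides $EF$ and $AF$, and U provides $E(\varphi U\psi)$ and $A(\varphi U\psi)$, all as in CTL. We use the duals $AX$, $AG$ and $EG$, and identify HB(X,U) with HB(X,F,U).

The formula $EF^\infty\varphi$ says that $\varphi$ holds infinitely often on some path from the current node. $Y\varphi$ says that there is a parent and that it satisfies $\varphi$. The formula $\varphi S\psi$ holds at $v$ if $\psi$ holds at some $u\le v$ and $\varphi$ holds at all $u'$ with $u<u'\le v$. Further, $P\varphi\equiv\top S\varphi$.

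The binder ${\downarrow}x$ assigns the current node to the only variable $x$, and the atom $x$ holds exactly at that node. The operators $@_x$ and $@_{root}$ move to that node and to the root, respectively.

Formulas are *equivalent* if they agree at the root of every tree, with $x$ initially at the root. They are equivalent *on a frame* if they agree at the root of each of its labellings.

**Definition 2.1.** The *EU-depth* of a formula is the nesting depth of $EU$. Its *U-depth* is the joint nesting depth of $EU$ and $AU$. The operators $EF$ and $AF$ count in neither.

### 2.2 Plain Formulas and Types

Let $EX_2\varphi$ say that at least two children satisfy $\varphi$. Let $E[\chi,\xi,\eta]$ hold at $u$ if it has a *witness* from $u$. A witness is either

- a finite path with $\xi$ at its last node and $\chi$ at all earlier nodes, or
- an infinite path with $\chi$ everywhere and $\eta$ infinitely often.

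We use six instances, called *long-range* operators:

$$\begin{array}{lll}
EF\xi=E[\top,\xi,\bot], & E(\chi U\xi)=E[\chi,\xi,\bot], & EF^\infty\eta=E[\top,\bot,\eta],\\
EG\chi=E[\chi,\bot,\top], & E(\chi W\xi)=E[\chi,\xi,\top], & EG_\eta\chi=E[\chi,\bot,\eta].
\end{array}$$

The last one is *fair EG*. From now on we write $AF\xi$ as $\neg EG\neg\xi$ and $A(\chi U\xi)$ as $\neg E(\neg\xi\,W(\neg\chi\wedge\neg\xi))$. Accordingly, $EW$ counts for the U-depth but not for the EU-depth.

*Plain formulas* contain no hybrid operators. They are built from propositions by Boolean connectives, $EX$, $EX_2$, $Y$, $S$ and long-range operators. PL(D) is the set of plain formulas whose long-range operators are $EF$, $EG$ or in D. The following normal form is proved in Section 5.

**Theorem 2.2.** *Let $\varphi$ be a hybrid formula.*

*(a) If $\varphi$ contains neither P nor S, then ${\downarrow}x\,\varphi$ agrees at all nodes with a plain formula of no greater EU-depth and no greater U-depth. Apart from $EF$ and $EG$, this formula uses only long-range operators that occur in $\varphi$.*

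*(b) In any case, ${\downarrow}x\,\varphi$ agrees at all nodes with a formula of PL(EU, fair EG). If $\varphi$ does not contain $F^\infty$, this formula can be chosen in PL(EU).*

Let $\Gamma$ be a finite set of formulas closed under subformulas. The *type* of a node is the set of formulas of $\Gamma$ that hold there.

For a tree $t$ and $\tau\subseteq\Gamma$, we write $(t,\tau)$ for $t$ evaluated as if its root had a parent of type $\tau$. That is, at every node, $Y\chi$ holds iff $\chi$ is in the parent's type. Likewise, $\chi S\xi$ holds iff either $\xi$ holds, or $\chi$ holds and $\chi S\xi$ is in the parent's type. The choice $\tau=\emptyset$ gives the ordinary semantics.

**Lemma 2.3.** *Let $\Gamma$ consist of plain formulas, and let $u$ be a node of $(t,\tau)$ whose parent has type $\sigma$.*

*(i) The types below $u$ are those of $(t_u,\sigma)$.*

*(ii) The values of $\psi$ in $(t,\tau)$ depend on $\tau$ only through the subformulas of $\psi$. Only the proper subformulas matter unless $\psi$ has the form $\chi S\xi$.*

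*(iii) If the roots of $(t_u,\sigma)$ and $(t',\sigma)$ have the same type, then replacing $t_u$ by $t'$ changes no type at a node that is not below $u$.*

*Proof.* Parts (i) and (ii) are direct inductions on formulas. For (iii), assume that the proper subformulas of $\psi$ keep their values at the nodes not below $u$. These nodes are closed under ancestors, which settles the Boolean and past cases. If $\psi$ starts with a future operator, then by (i) and (ii) both $\psi$ and its arguments keep their values at $u$. This settles $EX$ and $EX_2$. It also settles the long-range operators, because a witness can enter the subtree only through $u$. ∎

## 3 The Until Hierarchy

We first prove the lower bound for trees with many paths and then turn to trees with few paths.

### 3.1 Trees with Uncountably Many Paths

For propositions $q,p_0,p_1,\dots$ that are not built in, define

$$\theta_0=q,\qquad \theta_j=E\big(p_j\,U\,(p_{j-1}\wedge\neg\theta_{j-1})\big),\qquad \Phi_k=AG\big(p_0\to AX(p_k\to\theta_k)\big).$$

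The CTL formula $\Phi_k$ has EU-depth and U-depth $k$.

**Theorem 3.1.** *Let $k\ge1$, and let $\mathcal F$ be a frame with uncountably many paths. No formula of HB(X,F,U,F^∞,Y) of EU-depth less than $k$ is equivalent to $\Phi_k$ on $\mathcal F$. The same holds for plain formulas without fair EG, and hence for ECTL with past.*

Taking $k=1$ and a full $m$-ary tree with $m\ge2$ answers Weber's question.

By Theorem 2.2(a), it suffices to treat plain formulas. Suppose that $\varphi$ is plain, has no fair EG, has EU-depth less than $k$, and is equivalent to $\Phi_k$ on $\mathcal F$. Let $\Gamma$ be its set of subformulas, $n=|\Gamma|$ and $K=2^n$.

The idea is to hide the only witness of $\theta_j$ behind a path on which $\Gamma$ has already shown all of its recurrent behaviour.

**The frame.** A tree has uncountably many paths iff there is a nonempty set $Z$ of nodes, each of which has two incomparable descendants in $Z$. For the forward direction, take the nodes that lie on uncountably many paths.

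This condition is expressible in MSO. So is the equivalence of $\varphi$ and $\Phi_k$ under all labellings. We code frames in the binary tree by first child and next sibling and apply (R). Thus we may assume that $\mathcal F$ is regular.

Among the subtrees of $\mathcal F$ with uncountably many paths, choose $\mathcal F_0=\mathcal F_{z_0}$ with the fewest distinct subtrees. Every subtree of $\mathcal F_0$ with uncountably many paths then contains $\mathcal F_0$ again. Hence $\mathcal F_0$ has pairwise incomparable nodes $d_0,d_1,d_2$ whose subtrees equal $\mathcal F_0$.

We call the nodes in $\{d_0,d_1\}^*$ *junctions* and read them as words over the letters $d_0,d_1$. A node is *live* if it is a prefix of a node in $\{d_0,d_1,d_2\}^*$.

**A universal word.** Choose a word $s$ over $\{d_0,d_1\}$ with at least $K$ letters and the following property. In every complete deterministic automaton with at most $K$ states, the run on $s$ from any state enters a bottom strongly connected component and uses all its transitions.

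Such a word exists. There are finitely many pairs of an automaton and a state, we can serve them one after another by appending letters, and appending letters never destroys the property.

**The labellings.** Given labellings $t_0,t_1,t_2$ of $\mathcal F_0$, let $c_j(t_0,t_1,t_2)$ be the labelling of $\mathcal F_0$ that has $t_i$ at $d_i$ and assigns just $p_j$ to all remaining nodes. Let $e=s^nd_2$. For $1\le j\le k$ define

$$\begin{array}{ll}
t_0^-=c_0(t_k^+,t_k^+,t_k^+), & t_0^+= t_0^-\text{ with } q \text{ added at the root},\\[2pt]
t_j^-=c_j(t_j^-,t_j^-,t_{j-1}^+),\quad & t_j^+= t_j^-\text{ with the subtree } t_{j-1}^+\text{ at } e\text{ replaced by } t_{j-1}^-.
\end{array}$$

These equations determine the label of each node after finitely many unfoldings. By induction, $\theta_j$ holds at the root of $t_j^+$ and fails at the root of $t_j^-$.

**Frozen evaluation.** Call the formulas $EF\xi$ and $EF^\infty\eta$ in $\Gamma$ *global*. In a *frozen* evaluation of a labelling of $\mathcal F_0$, each global formula takes a prescribed constant value at all live nodes. Everything else is evaluated as usual. Lemma 2.3 remains true, with the same proof, for nodes $u\in\{d_0,d_1,d_2\}^+$ and labellings of $\mathcal F_0$.

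**Lemma 3.2.** *Fix any constants for the frozen evaluation. Let $1\le j\le k$ and $\tau\subseteq\Gamma$.*

*(a) Every $\psi\in\Gamma$ of EU-depth less than $j$ has the same value in $(t_j^+,\tau)$ and $(t_j^-,\tau)$ at every node that is not below $s$.*

*(b) If $E(\chi U\xi)\in\Gamma$ has EU-depth at most $j$ and holds at the root of $(t_j^-,\tau)$, then it holds at the root of $(t_j^+,\tau)$.*

*Proof.* We use induction on $j$. Write $t^+$ and $t^-$ for the two evaluated trees.

The *state* of a junction is the type of its parent in $t^-$, and $\tau$ for the root. All junctions carry the subtree $t_j^-$. So the state of $y$ determines all types below $y$ in $t^-$, and in particular the states of $yd_0$ and $yd_1$. This defines a deterministic automaton with at most $K$ states.

Give propositions height $0$, so that all formulas in $\Gamma$ have height less than $n$. Let $g_h=s^{n-h}$. We prove the following by induction on $h<n$, which yields (a).

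> (∗) Formulas of EU-depth less than $j$ and height at most $h$ agree in $t^+$ and $t^-$ at all nodes not below $g_h$.

For $h=0$, note that the labels differ only below $e$. Now let $h\ge1$, $g=g_{h-1}$ and $g'=g_h$, so that $g=g's$. Let $u$ be a node not below $g'$.

No ancestor or child of $u$ is below $g$. This settles the Boolean connectives, $Y$, $S$, $EX$ and $EX_2$. A global formula has its constant value at $u$ if $u$ is live. Otherwise the subtrees at $u$ and $g$ are disjoint, and the induction hypothesis applies.

It remains to treat $\psi=E[\chi,\xi,\eta]$ of the form $EG$, $EW$ or $EU$. Its arguments agree at the nodes not below $g$. So a witness from $u$ that avoids $g$ is a witness in both trees.

Suppose that a witness from $u$, in either tree, reaches $g$. Then $\chi$ holds at all $v$ with $g'\le v<g$. The state of $g'$ lies in a bottom component, and the word $s$ leading from $g'$ to $g$ uses every transition of that component. Hence, in $t^-$, the formula $\chi$ holds along the path from $g'$ to *every* junction below $g'$.

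Let $d\in\{d_0,d_1\}$ differ from the first letter of $s$. Neither the path to $g'd$ nor the subtree at $g'd$ contains a node below $g$.

*Case EG and EW.* The path from $u$ that follows $g'ddd\cdots$ avoids $g$ and satisfies $\chi$ everywhere. It is a witness in both trees.

*Case EU, from $t^-$ to $t^+$.* Some junction $g''$ below $g'd$ has the same state as $g$. Go from $u$ to $g''$, and continue as the given witness continues from $g$. This is a witness in $t^-$ that avoids $g$, and so it is a witness in $t^+$. We used only that $\chi$ and $\xi$ have EU-depth less than $j$. The same argument therefore proves (b).

*Case EU, from $t^+$ to $t^-$.* Here $\psi$ has EU-depth between $1$ and $j-1$, so $j\ge2$. Its proper subformulas lie in the set $\Delta$ of formulas of $\Gamma$ with EU-depth less than $j-1$.

Let $\sigma$ be the type of the parent of $e$ in $t^-$. By (a) for $j-1$, the roots of $(t_{j-1}^+,\sigma)$ and $(t_{j-1}^-,\sigma)$ agree on $\Delta$. By Lemma 2.3(iii), $t^+$ and $t^-$ agree on $\Delta$ at all nodes not below $e$. Thus a witness in $t^+$ that avoids $e$ is also a witness in $t^-$.

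If the witness reaches $e$, then $\psi$ holds at the root of $(t_{j-1}^-,\sigma)$ by Lemma 2.3(i) and (ii). By (b) for $j-1$, it holds at the root of $(t_{j-1}^+,\sigma)$, that is, at $e$ in $t^-$. Since $\chi$ holds on the way from $u$ to $e$, the formula $\psi$ holds at $u$ in $t^-$. ∎

It remains to find a place where the frozen evaluation is the true one.

*Proof of Theorem 3.1.* Let $T$ be the labelling of $\mathcal F$ with $t_k^+$ at $z_0$ and just $p_0$ elsewhere. Call a node a *restart* if it satisfies $p_k$ and its parent satisfies $p_0$. Every restart carries the subtree $t_k^+$, so $T\models\Phi_k$. Every live node of $T_{z_0}$ has a restart below it.

There is a restart $z$ such that, for each $\xi\in\Gamma$, in the true evaluation of $T$,

> (†) either no live node below $z$ satisfies $\xi$, or every live node below $z$ has a live node satisfying $\xi$ below it.

Indeed, both alternatives are inherited by live descendants. If the second fails, we can descend to a restart at which the first holds. We do this for one formula after another.

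Let $\tau$ be the type of the parent of $z$. A global formula that holds at a node holds at all its ancestors. By (†), each global formula is therefore constant on the live nodes below $z$. We freeze with these constants. The frozen and the true evaluation of $(t_k^+,\tau)$ then coincide. We claim that they also coincide for $(t_k^-,\tau)$.

The *cell* of a junction $y$ consists of the nodes below $y$ that are below neither $yd_0$ nor $yd_1$. The cells partition the tree. In the frozen evaluation of $(t_k^-,\tau)$, the types in a cell are determined by the state of its junction.

Each state that occurs is the state of a junction with fewer than $K$ letters, and the cell of such a junction has no node below $s$. By Lemma 3.2(a) with $j=k$, every cell of $(t_k^-,\tau)$ thus has a copy in $(t_k^+,\tau)$ with the same frozen types.

We prove the claim by induction on formulas. Only a global formula $\psi$ at a live node $v$ needs an argument.

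- *The constant of $\psi$ is true.* Below $v$ there is a live node whose whole subtree lies in one cell, namely a live node below some $yd_2$. The formula $\psi$ holds at its copy in $(t_k^+,\tau)$. Hence it holds at this node, and at $v$.
- *The constant is false and $\psi=EF\xi$.* Then $\xi$ holds nowhere in $(t_k^+,\tau)$, and so in no cell of $(t_k^-,\tau)$.
- *The constant is false and $\psi=EF^\infty\eta$.* A witness that eventually stays in one cell would give a witness in $(t_k^+,\tau)$. Any other witness consists of live nodes, so $\eta$ would hold at a live node below $z$ in $T$. Every live node has a live child, so (†) would then give a path from $z$ with infinitely many $\eta$-nodes. Both are impossible.

This proves the claim. By Lemma 3.2(a), the roots of $(t_k^+,\tau)$ and $(t_k^-,\tau)$ have the same true type.

Let $T'$ result from $T$ by putting $t_k^-$ at $z$. By Lemma 2.3(iii), $T$ and $T'$ agree on $\varphi$. But $T'$ is a labelling of $\mathcal F$ that violates $\Phi_k$, a contradiction. ∎

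### 3.2 Trees with Few Paths

Let $\rho_0=\top$ and $\rho_{r+1}=EF\,EX_2\,\rho_r$. The *rank*, or Strahler number, of a node is the supremum of the $r$ for which $\rho_r$ holds there. The rank of a tree is that of its root. The trees of rank 0 are the ω-words. The next theorem is proved in Section 5.

**Theorem 3.3.** *For every $N$ and every hybrid formula, there is an HB(X,F)-formula that is equivalent to it on all trees of rank at most $N$.*

**Corollary 3.4.** *Let $\mathcal F$ be a regular frame. If $\mathcal F$ has countably many paths, every hybrid formula is equivalent on $\mathcal F$ to an HB(X,F)-formula. Otherwise, the EU-depth hierarchy of HB(X,U) is strict at every level on $\mathcal F$.*

*Proof.* By Theorems 3.1 and 3.3, it suffices to show that a regular tree of infinite rank has uncountably many paths. Its finite ranks are bounded by some $N$. A node of infinite rank satisfies $\rho_{N+2}$, so it has two incomparable descendants of rank greater than $N$. These have infinite rank again. ∎

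Every tree with finitely many paths has finite rank. Nevertheless, no translation works for all such trees at once. Let

$$\vartheta_0=b,\qquad \vartheta_{i+1}=E\big(\neg a\,U\,(a\wedge EX\vartheta_i)\big),\qquad \Psi_k=EF(EX\vartheta_k\wedge EX\neg\vartheta_k).$$

**Theorem 3.5.** *For $k\ge1$, no formula of HB(X,F,U,F^∞,Y) of U-depth less than $k$ is equivalent to $\Psi_k$ on the class of trees with finitely many paths.*

*Proof.* Take such a formula, make it plain by Theorem 2.2(a), and let it have $n$ subformulas. Put $m=n+1$ and $\ell=(n+k+2)m$.

Let $\nu$ be the word with positions $0,\dots,\ell$ that has $a$ at the positions congruent to $-1$ modulo $m$, has $b$ at $\ell$, and has no other labels. Let $T$ be the tree whose initial levels spell $\nu^{n+1}$. Nodes on these levels have two children. All later nodes have one child and no label. Nodes on the same level satisfy the same formulas, so $T\not\models\Psi_k$.

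A subformula of the form $EF$, $EG$ or $EF^\infty$ changes its value at most once along the levels. Hence all of them are constant on some copy of $\nu$. Number the levels of this copy $0,\dots,\ell$.

Call a formula *periodic* on an interval if it has equal values at $i$ and $i+m$ whenever both lie in the interval. Propositions are periodic on $[0,\ell)$. Boolean connectives preserve the interval. The operators $EX$ and $EX_2$ lose one level at its end, and $Y$ loses one at its start.

The operators $EU$ and $EW$ lose at most $m$ levels at the end. To see this, let $\chi$ and $\xi$ be periodic on $[i,i+2m)$. If $\xi\vee\neg\chi$ holds somewhere in $[i,i+m)$, then the first such level and its shift by $m$ give the same value at $i$ and $i+m$. Otherwise $\chi\wedge\neg\xi$ holds throughout $[i,i+m)$, and the values at $i$ and $i+m$ are again equal. Symmetrically, $S$ loses at most $m$ levels at the start.

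So all subformulas are periodic on $[nm,\ \ell-(k-1)m-n)$. The levels $i=(n+1)m$ and $j=i+m=\ell-km$ therefore have the same type, and so do the levels $i-1$ and $j-1$. However, $\vartheta_k$ holds on level $j$ and fails on level $i$.

Replace one subtree on level $i$ by a subtree from level $j$. The new tree has finitely many paths and satisfies $\Psi_k$. By Lemma 2.3, the given formula does not distinguish it from $T$. ∎

## 4 Expressivity of Past and Fairness

We now compare all the logics of [16]. The equalities and inclusions below hold over all trees. The separations hold already over full $m$-ary trees, for each $m\ge2$.

**Theorem 4.1.** *The logics HB(X,F,C) with C ⊆ {U,Y,F^∞,P,S} fall into exactly five classes of equal expressive power.*

| Class | Condition on C | Equivalent plain logic |
|---|---|---|
| $H_1$ | C ⊆ {Y} | PL(∅) |
| $H_2$ | C∖{Y} = {F^∞} | PL(EF^∞) |
| $H_3$ | F^∞ ∉ C, and C meets {U,P,S} | PL(EU) |
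| $H_4$ | C∖{Y} = {U,F^∞} | PL(EU, EF^∞) |
| $H_5$ | F^∞ ∈ C, and C meets {P,S} | PL(EU, fair EG) |

*Moreover, $H_1\subsetneq H_2\subsetneq H_4$ and $H_1\subsetneq H_3\subsetneq H_4\subsetneq H_5$, while $H_2$ and $H_3$ are incomparable.*

Thus P adds power to HB(X,F), adds none to hybrid CTL, and adds power again to hybrid ECTL.

We need two more separations. Without past and variables, results of this kind go back to [3]. For trees of unrestricted branching, part (b) follows from [6].

**Lemma 4.2.** *Over full $m$-ary trees with $m\ge2$:*

*(a) $EF\,EG_q\,p$ is not expressible in PL(EU, EF^∞).*

*(b) $EF^\infty q$ is not expressible in PL(EU).*

*Proof.* (a) Give each node of $T=\{0,\dots,m-1\}^*$ a budget and a label. The root has budget 0 and the empty label. For a node $y$ with budget $\beta$:

- each child other than $y1$ has budget $\beta$ and label $\{p\}$;
- if $\beta>0$, then $y1$ has budget $\beta-1$ and label $\{p,q\}$;
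- if $\beta=0$, then $y1$ has budget $|y|$ and the empty label.

Along $p$-nodes the budget never grows, and it drops at each $q$. So $T\not\models EF\,EG_q\,p$.

Let $\Gamma$ be the set of subformulas of a candidate formula, and let $K=2^{|\Gamma|}$. As for (†), choose $z$ such that each formula of $\Gamma$ holds either nowhere below $z$, or somewhere below every node below $z$.

Choose $u_0\ge z$ with label $\{p,q\}$ and budget at least $K$. For $i<K$ let $u_{i+1}=u_i0^{\ell_i}1$, where $\ell_i\ge1$ is large enough for the following two conditions.

1. Every $E[\chi,\xi,\bot]\in\Gamma$ that is true at $u_i$ has a witness with at most $\ell_i$ edges.
2. For every $E[\chi,\xi,\top]\in\Gamma$ that is false at $u_i$, the formula $\chi$ fails at some $u_i0^l$ with $l\le\ell_i$.

Two of the nodes $u_0,\dots,u_K$, say $u<v$, have the same type. Obtain $T'$ by repeating the part $T_u\setminus T_v$ forever. The repeated path from $u$ to $v$ shows that $T'\models EF\,EG_q\,p$.

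We show by induction on formulas that every node of $T'$ has the type of the node of $T$ it was copied from. Since $u$ and $v$ have the same type, this is immediate for the Boolean connectives, $EX$, $EX_2$ and $Y$. For $S$ it follows by induction on the depth of the node.

A long-range formula $\psi$ has one value at all copies of $u$. It suffices to show that this is its value at $u$ in $T$, because a witness from another node either avoids these copies or passes through one.

Let $\psi=EF^\infty\eta$. If $\eta$ holds nowhere below $z$, then $\psi$ is false at $u$ in both trees. Otherwise $\psi$ holds at $u1$, whose subtree is unchanged. It then holds at $u$ in both trees.

Now let $\psi=E[\chi,\xi,\eta]$ with $\eta\in\{\bot,\top\}$, and suppose that it holds at $u$ in $T$. If $\eta=\bot$, the short witness from condition 1 survives in $T'$. If $\eta=\top$, a witness either avoids $v$ and survives, or shows that $\chi$ holds along the whole repeated path.

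Conversely, take a witness from $u$ in $T'$. If it meets finitely many copies of $u$, its part from the last copy onwards is a witness in $T$. Otherwise $\eta=\top$ and $\chi$ holds along the repeated path. By condition 2, $\psi$ holds at $u$ in $T$.

Hence the candidate does not distinguish $T$ from $T'$.

(b) Give the root budget $K+1$, and give $y1$ budget 0 when $\beta=0$. No path then has infinitely many $q$-nodes. Repeat the argument with $u_0=1$. The node $z$ was needed only for $EF^\infty$. ∎

*Proof of Theorem 4.1.* Theorem 2.2 translates each logic into the plain logic of its row, since $E(\chi W\xi)\equiv E(\chi U\xi)\vee EG\chi$.

For the converse, the following equivalences hold at all nodes when $\varphi$ and $\psi$ have no free $x$. The first two are, up to a simplification, those of [16].

$$\begin{aligned}
Y\varphi&\equiv{\downarrow}x\,@_{root}EF(EXx\wedge\varphi)\\
\varphi S\psi&\equiv{\downarrow}x\,@_{root}EF\big(EFx\wedge\psi\wedge AX\,AG(EFx\to\varphi)\big)\\
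EX_2\varphi&\equiv EX\big(\varphi\wedge{\downarrow}x\,@_{root}EF(EXx\wedge EX(\neg x\wedge\varphi))\big)\\
E(\varphi U\psi)&\equiv{\downarrow}x\,EF\big(\psi\wedge\neg P(Px\wedge\neg\varphi\wedge\neg\psi)\big)\\
EG_\psi\varphi&\equiv{\downarrow}x\,EF^\infty\big(\psi\wedge\neg P(Px\wedge\neg\varphi)\big)
\end{aligned}$$

This proves the table, and the inclusions follow from it.

By Theorem 3.1, $\Phi_1\in H_3\setminus H_2$. By Lemma 4.2, $EF^\infty q\in H_2\setminus H_3$ and $EF\,EG_q\,p\in H_5\setminus H_4$. These three facts give all the separations. ∎

**Remark 4.3.** The fourth equivalence shows why Theorem 3.1 must exclude P and S. By the second, they may be admitted when applied to formulas without free $x$. A second variable cannot be admitted, because for closed $\varphi$ and $\psi$ we have

$$E(\varphi U\psi)\equiv{\downarrow}x\,EF\big(\psi\wedge{\downarrow}y\,@_xAG(EX\,EFy\to\varphi)\big).$$

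## 5 Eliminating the State Variable and Until

This section proves Theorems 2.2 and 3.3. Both proofs describe the types along one path in first-order logic, given a description of the subtrees that branch off it.

Consider a binder-free formula built from *atoms*, which are plain formulas that we do not decompose. It may use the plain operators as well as $x$, $root$, $@_x$ and $@_{root}$. Let $\Gamma$ be its set of subformulas.

Let $\pi=v_0v_1\dots$ be a finite or infinite path. If hybrid operators occur, we require that $\pi$ runs from the root to the node named $x$. A *side node* is a child of a node of $\pi$ that is not itself on $\pi$.

Consider a family of plain formulas $\psi^\tau$, for $\psi\in\Gamma$ and $\tau\subseteq\Gamma$.

- It is *admissible* if $\psi^\tau$ depends on $\tau$ only through the subformulas of $\psi$, and only through the proper ones when $\psi$ is long-range.
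- It is *correct along $\pi$* if $\psi$ and $\psi^\tau$ agree at every side node whose parent has type $\tau$.

The *word of $\pi$* records at position $i$ the atoms true at $v_i$. For each $\psi^\tau$, it also records whether some side child of $v_i$ satisfies $\psi^\tau$. If $EX_2$ occurs outside the atoms, it records in addition whether two side children do.

**Lemma 5.1.** *Fix an admissible family and $\tau_0\subseteq\Gamma$. For each $\psi\in\Gamma$ there is a first-order formula $\alpha_\psi(i)$ with the following property. Suppose that the family is correct along $\pi$, and that the parent of $v_0$ has type $\tau_0$, where $\tau_0=\emptyset$ if $v_0$ is the root. Then $\alpha_\psi$ defines, in the word of $\pi$, the positions at which $\psi$ holds. The dependence of $\alpha_\psi$ on $\tau_0$ is admissible.*

*Proof.* We use induction on $\psi$. Atoms and Boolean connectives are immediate. The hybrid operators refer to the first or the last position. The operators $Y$ and $S$ have their usual first-order definitions, using $\tau_0$ at position 0.

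Suppose that we already have $\alpha_\gamma$ for all formulas $\gamma$ through which $\chi^\tau$ depends on $\tau$. Then "some side child of $v_i$ satisfies $\chi$" is first-order: determine the set $\tau$ of those $\gamma$ that hold at $i$, and look up $\chi^\tau$ in the letter at $i$. The same works for two side children. This handles $EX$ and $EX_2$.

By admissibility, the same method applies to $\psi=E[\chi,\xi,\eta]$ itself. This formula holds at $v_i$ iff one of two first-order conditions holds:

- for some $j\ge i$, the formula $\chi$ holds on $[i,j)$, and $v_j$ either satisfies $\xi$, or satisfies $\chi$ and has a side child satisfying $\psi$;
- $\chi$ holds at all $j\ge i$, and $\eta$ holds at infinitely many positions. ∎

*Proof of Theorem 2.2.* By induction, we replace the inner subformulas ${\downarrow}x\,\chi$ by plain formulas and regard these as atoms. Let $\pi$ run from the root to the node at which ${\downarrow}x\,\varphi$ is evaluated.

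It suffices to construct an admissible family that is correct along every such $\pi$ and obeys the stated restrictions on operators and depth. To see this, note that some side child of the last node satisfies $\chi$ iff $EX\chi$ holds at that node. Some side child of an earlier node $v_i$ satisfies $\chi$ iff $v_{i+1}$ satisfies

$$(\chi\wedge Y\,EX_2\chi)\vee(\neg\chi\wedge Y\,EX\chi).$$

By Lemma 5.1, the truth of $\varphi$ at the last node is therefore a first-order property of the values of finitely many plain formulas along $\pi$. By (K), it can be expressed from these formulas with Boolean connectives, $Y$ and $S$.

Write $[\psi]_\tau$ for $\top$ if $\psi\in\tau$, and for $\bot$ otherwise. An @-formula has the same value at all nodes, so its value can be read from any type.

**(a)** We define formulas $\psi^{\tau,j}$ that agree with $\psi$ at each node whose nearest ancestor on $\pi$ is at distance $j$ and has type $\tau$. Let $\psi^{\tau,0}=[\psi]_\tau$.

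For $j\ge1$, atoms are unchanged, $x$ and $root$ become $\bot$, an @-formula $\psi$ becomes $[\psi]_\tau$, and Boolean connectives are kept. Further,

$$(Y\chi)^{\tau,j}=Y\chi^{\tau,j-1},\qquad (EX\chi)^{\tau,j}=EX\chi^{\tau,j+1}.$$

Let $\psi=E[\chi,\xi,\eta]$. For $j>|\Gamma|$, obtain $\psi^{\tau,j}$ from $\psi$ by replacing the maximal @-subformulas by their values in $\tau$, and the remaining occurrences of $x$ and $root$ by $\bot$. This is correct because, outside atoms and @-formulas, only $Y$ moves upwards, so the evaluation cannot reach $\pi$. For $j=|\Gamma|,\dots,1$ let

$$\psi^{\tau,j}=\xi^{\tau,j}\vee(\chi^{\tau,j}\wedge EX\psi^{\tau,j+1}).$$

The family $\psi^\tau=\psi^{\tau,1}$ is admissible and correct. It introduces no new long-range operator and increases neither depth.

**(b)** This part is close to known expressive completeness results for branching-time logics with past [1, 9, 12]. We give a direct argument. It orders merging runs by age, a standard device of automata theory used, for example, in [2].

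We define $\psi^\tau$ so that it agrees with $\psi$ at every node off $\pi$ whose parent has type $\tau$. Atoms, $x$, $root$, @-formulas and Boolean connectives are treated as in (a). Write $P$ in terms of $S$, and let

$$(Y\chi)^\tau=[\chi]_\tau,\qquad(\chi S\xi)^\tau=\xi^\tau\vee(\chi^\tau\wedge[\chi S\xi]_\tau).$$

Now let $\psi$ start with a future operator, and let $\Delta$ be its set of proper subformulas. We call the subsets of $\Delta$ *states*. Every node $u$ defines a map on states by

$$f_u(\sigma)=\{\gamma\in\Delta : u\models\gamma^\sigma\}.$$

Plain formulas can test which map $f_u$ is. Off $\pi$, it sends the $\Delta$-type of the parent of $u$ to the $\Delta$-type of $u$. So we let $(EX\chi)^\tau$ be the disjunction, over all $\sigma$, of "$f_u(\tau\cap\Delta)=\sigma$ and $EX\chi^\sigma$".

It remains to treat $\psi=E[\chi,\xi,\eta]$. A *run* starts at some node in some state and is continued to all descendants by the maps $f_u$.

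In the word of maps along a branch, the statement "the run started at $i$ in $\sigma$ contains $\gamma$ at $j$" is first-order. This follows by induction on $\gamma$. An @-formula keeps its initial value. An $S$-formula obeys the usual recursion, which has a first-order solution. For any other $\gamma$ and $j>i$, membership is determined by the map at $j$ and by the proper subformulas of $\gamma$ at $j-1$.

Fix an order on the states. The *origin* of a state $\sigma$ at position $j$ is the lexicographically least pair $(i,\sigma_0)$, with $i\le j$, whose run is in $\sigma$ at $j$. Distinct states have distinct origins. The *index* of a state is its place in the order of origins.

The index never increases along a run. Indeed, let $\sigma$ at $j$ be followed by $\sigma'$ at $j+1$. The origin of $\sigma'$ is at most that of $\sigma$. So each state at $j+1$ with a smaller origin than $\sigma'$ is the image of a state at $j$ with a smaller origin than $\sigma$.

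Indices are first-order definable in the word of maps from the root to the current node. By (K), the following statements are therefore expressible by plain formulas:

- $\gamma_r$, for $\gamma\in\Delta$: the state of index $r$ contains $\gamma$ (we put $\top_r=\top$ and $\bot_r=\bot$);
- $\mu_{r,r'}$: the state of index $r$ at the parent is mapped to the state of index $r'$ here.

Define, by induction on $r$,

$$\Lambda_r=\xi_r\vee\Big(\chi_r\wedge EX\,E\Big[\ \mu_{r,r}\wedge\chi_r,\ \ (\mu_{r,r}\wedge\xi_r)\vee\bigvee_{r'<r}(\mu_{r,r'}\wedge\Lambda_{r'}),\ \ \eta_r\ \Big]\Big).$$

Then $\Lambda_r$ holds at $u$ iff $\psi$ has a witness from $u$ when its arguments are read from the run that has index $r$ at $u$. For along a witness, this run either keeps index $r$ or first drops to some index $r'<r$.

Let $\psi^\tau$ say that $\Lambda_r$ holds for the index $r$ of $f_u(\tau\cap\Delta)$. This family is admissible and correct. Finally, $E[\chi,\xi,\eta]\equiv E(\chi U\xi)\vee EG_\eta\chi$. If $F^\infty$ does not occur, then $\eta$ is always $\top$ or $\bot$, and fair EG is not needed. ∎

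*Proof of Theorem 3.3.* By Theorem 2.2, we may assume that the given formula $\varphi$ is plain. We take the propositions as atoms.

Ranks do not increase downwards, and a node of finite rank $r$ has at most one child of rank $r$. Call a node a *head* if it is the root or its parent has greater rank. The nodes of rank $r$ below a head of rank $r$ form a finite or infinite path $\pi$. Its side nodes are heads of smaller rank.

By induction on $r$, we construct an admissible family $\psi_r^\tau$ in PL(∅). The formula $\psi_r^\tau$ will agree with $\psi$ at every head of rank $r$ whose parent has type $\tau$, where $\tau=\emptyset$ for the root.

By the induction hypothesis, the family

$$\psi^\tau_{<r}=\bigvee_{i<r}(\rho_i\wedge\neg\rho_{i+1}\wedge\psi_i^\tau)$$

is admissible and correct along $\pi$. The letters of the word of $\pi$ are given by the propositions, $EX\psi_{<r}^\tau$ and $EX_2\psi_{<r}^\tau$. By Lemma 5.1, the truth of $\psi$ at the head is a first-order property of this word.

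For a past formula $\beta$ over these letters, let $\beta'$ be its relativisation to $\pi$. It is obtained by conjoining $\neg\rho_{r+1}$ to each argument of $Y$ and to each right argument of $S$. At the head we can then express the following:

- $\pi$ is infinite: $EG\rho_r$;
- $\pi$ is finite and $\beta$ holds at its end: $EF(\rho_r\wedge\neg EX\rho_r\wedge\beta')$;
- for infinite $\pi$, $\beta$ holds infinitely often: $AG(\rho_r\to EF(\rho_r\wedge\beta'))$.

By (K) and (N), a Boolean combination of such formulas serves as $\psi_r^\tau$.

The formula $\varphi^\emptyset_{<N+1}$ is equivalent to $\varphi$ on trees of rank at most $N$. The first three equivalences in the proof of Theorem 4.1 translate it into HB(X,F). ∎

## 6 Conclusion

One state variable does not make until redundant on trees. Without P and S in the scope of the binder, each further level of existential until adds expressive power on every tree with uncountably many paths. Among regular trees, these are exactly the trees on which until is needed. The 32 logics of [16] have five different expressive powers.

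Several questions remain.

- Theorems 3.1 and 3.3 do not cover a frame of infinite rank with countably many paths. On which such frames can until be eliminated?
- Can the least EU-depth of a given CTL property in HB(X,U) be computed?
- HB(X,F,P) and HB(X,U) are equally expressive, but our translation makes no attempt to keep formulas small. What blow-up is necessary?
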